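# Support Recovery of Atomic Line Spectral Estimation at Any Dynamic Range: A Sharp Phase Transition and Optimal Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies when atomic norm regularized least squares returns exactly one estimate for each frequency of a sum of $k$ sinusoids, given $2n+1$ samples in Gaussian noise of variance $\sigma^2$. Li and Tang proved this for separation $2.5009/n$ and amplitudes above $10^7B^2\gamma_0$, where $B$ is the dynamic range and $\gamma_0=\sigma\sqrt{\log n/n}$. We show that the same estimator succeeds at separation $1.75/n$ with amplitudes above $208\gamma_0$, for every dynamic range and with smaller errors. For $k=n^{o(1)}$, amplitudes above $1.02\gamma_0$ suffice asymptotically, and the regularization parameter has a sharp threshold at $\sqrt{302/315}\,\gamma_0$. We then show that one convex program with reweighted atoms succeeds at every separation $(1+\varepsilon)/n$, which is optimal. Under an explicit condition on the signal-to-noise ratio, it attains the Cramér–Rao bound up to a factor arbitrarily close to one.

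*Keywords:* atomic norm, dynamic range, line spectral estimation, phase transition, primal-dual witness, support recovery

## 1 Introduction

Line spectral estimation asks for the frequencies $f_j\in\mathbb T=\mathbb R/\mathbb Z$ and the coefficients $c_j\in\mathbb C\setminus\{0\}$ behind the samples
$$y_t=\sum_{j=1}^k c_je^{2\pi if_jt}+w_t,\qquad t=-n,\dots,n. \tag{1.1}$$
The $w_t$ are independent circular complex Gaussians with $\mathbb E|w_t|^2=\sigma^2$. Atomic norm regularization treats this as a convex problem and does not need to know $k$. It may, however, miss a frequency, split one in two, or report one that is absent.

Li and Tang [1] excluded these failures under three hypotheses: separated frequencies, a very large signal-to-noise ratio (SNR), and a controlled dynamic range. We remove the third hypothesis and weaken the other two. Write $c_{\min}=\min_j|c_j|$ and $\gamma_0=\sigma\sqrt{\log n/n}$.

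**Theorem 1.1 (Informal).** *For every dynamic range, the following hold with high probability.*

1. *The estimator of [1] returns exactly $k$ frequencies, each within $O(\gamma_0/(n|c_j|))$ of the truth, if the separation is at least $1.75/n$ and $c_{\min}\ge208\gamma_0$.*
2. *If $k=n^{o(1)}$, then $c_{\min}\ge1.02\gamma_0$ suffices. The regularization parameter may be taken just above $\sqrt{302/315}\,\gamma_0$, while just below that value there are polynomially many spurious frequencies.*
3. *With reweighted atoms, separation $(1+\varepsilon)/n$ and $c_{\min}\ge C_\varepsilon\gamma_0$ suffice.*

These conditions are close to the limits for arbitrary estimators. The frequencies are not identifiable at separation $1/(n+1)$, and a sinusoid of amplitude $0.7\gamma_0$ is asymptotically undetectable. Both facts are classical and are recalled in Appendix F.

## 2 Signal Model and Atomic Norm Regularization

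Let $a(f)=(e^{2\pi ift})_{t=-n}^n$, and let $x_\mu=\int a\,d\mu$ for a complex measure $\mu$ on $\mathbb T$. Let $\Delta$ be the smallest wrap-around distance between the $f_j$, with $\Delta=1$ if $k=1$. We consider the convex program
$$\operatorname*{minimize}_\mu\ \tfrac12\|y-x_\mu\|_Z^2+\int_{\mathbb T}\Lambda\,d|\mu|. \tag{2.1}$$
Here $\|x\|_Z^2=x^HZx$, $Z=\operatorname{diag}(z_t)$ with $z_t=z_{-t}\ge0$, and $\Lambda$ is continuous and positive.

The *Jackson program* is the case $\Lambda\equiv\lambda$, $n=2M$, and
$$\sum_tz_te^{2\pi ift}=\Big(\frac{\sin\pi Mf}{M\sin\pi f}\Big)^4 .$$
Since $\|x\|_{\mathcal A}=\min\{|\mu|(\mathbb T):x_\mu=x\}$, this is exactly the estimator of [1].

**Theorem 2.1.** *Let $n\ge130$ be even, and assume*
$$c_{\min}\ge1.04\lambda,\qquad \Delta\ge\frac1n\Big(1.65+\frac{\lambda}{10\,c_{\min}}\Big). \tag{2.2}$$
*If $\lambda\ge200\gamma_0$, then with probability at least $1-n^{-2}$ the Jackson program has a unique solution. It has exactly $k$ atoms, $\hat\mu=\sum_j\hat c_j\delta_{\hat f_j}$, and after relabeling*
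$$\max_j|c_j||\hat f_j-f_j|\le\frac{\lambda}{20n},\qquad \max_j|\hat c_j-c_j|\le1.04\lambda. \tag{2.3}$$

Theorem 2.1 contains the main theorem of [1]. With $B=\max_j|c_j|/c_{\min}$, the hypotheses there force $\Delta\ge2.5009/n$, $\lambda\ge6460B\gamma_0$ and $c_{\min}\ge1547B\lambda$. The error bounds there exceed $0.61\lambda/n$ and $1.54\lambda$, so they grow with $B$. In (2.2), separation $1.75/n$ always suffices, and $5/(3n)$ suffices once $c_{\min}\ge6\lambda$.

The simulations in [1] show an abrupt change from failure to success near $\lambda=\gamma_0$. The next theorem proves such a transition and locates it at
$$\lambda_c=\sqrt{302/315}\;\gamma_0=0.9791\ldots\gamma_0 .$$

**Theorem 2.2 (Phase transition).** *Fix $\varepsilon\in(0,1)$ and let $n\to\infty$ through even integers. The signal, $\sigma$ and $\lambda$ may depend on $n$, with $\log k=o(\log n)$. Each of the following holds for the Jackson program with probability tending to one.*

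1. *If $\lambda\ge(1+\varepsilon)\lambda_c$ and (2.2) holds, the solution is unique, has exactly $k$ atoms, and satisfies (2.3).*
2. *If $\lambda\le(1-\varepsilon)\lambda_c$, the support of every solution has at least $n^\varepsilon/10-k$ points, whatever the signal is.*
3. *If $\lambda\ge(1+\varepsilon)\lambda_c$, $k=1$ and $|c_1|\le(1-\varepsilon)\lambda$, the solution is zero.*

Thus $\lambda_c$ is exact, and the constant $1.04$ in (2.2) cannot be lowered below $1$. The choice $\lambda=0.98\gamma_0$ covers all $c_{\min}\ge1.02\gamma_0$.

To reach the optimal separation, we let $\Lambda$ depend on the data. For $m\le n$ define
$$u_m(f)=\frac{(e^{2\pi ifp})_{p=0}^m}{\sqrt{m+1}},\qquad T_m(x)=\frac{(x_{p-p'})_{p,p'=0}^m}{m+1},$$
so that $T_m(a(f))=u_m(f)u_m(f)^H$. Let $\Pi$ be the orthogonal projector onto the left singular vectors of $T_n(y)$ with singular values at most $4\gamma_0$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The *reweighted program* is (2.1) with
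$$\Lambda=\lambda_0+\lambda_1\omega,\qquad\omega(f)=\|\Pi u_n(f)\|_2^2,\qquad z_t=\frac1n\,\psi\Big(\frac{1-|t|/n}{\rho}\Big).$$
We write $\mathrm{CRB}(\vartheta)$ for the Cramér–Rao bound of a parameter $\vartheta$ in (1.1), when $k$ is known and all $3k$ real parameters are unknown.

**Theorem 2.3 (Optimal resolution).** *For all $\varepsilon,\eta\in(0,1]$ there are $\rho\in(0,\varepsilon/4]$ and $L\ge130$ with the following property. Let $n\ge L$, $2\le q\le4\log n$ and $\gamma_1=\sigma\sqrt{q/n}$. Assume $\Delta\ge(1+\varepsilon)/n$ and*
$$\lambda_0\le\gamma_1,\qquad\lambda_0\lambda_1\ge L\gamma_1^2,\qquad L\gamma_0\le\lambda_1\le c_{\min}/L. \tag{2.4}$$
*On an event $\Omega$ of probability at least $1-n^{-2}-ke^{-q}$, the reweighted program has a unique solution. It has exactly $k$ atoms, and*
$$\max_j|c_j||\hat f_j-f_j|\le L\gamma_1/n,\qquad\max_j|\hat c_j-c_j|\le L\gamma_1. \tag{2.5}$$
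*If also $\lambda_0\le\sigma/(L\sqrt n)$, then for each $\vartheta\in\{f_j,\operatorname{Re}c_j,\operatorname{Im}c_j\}$ there is a random variable $g_\vartheta\sim N(0,\mathrm{CRB}(\vartheta))$ such that*
$$\mathbb E\big[(\hat\vartheta-\vartheta-g_\vartheta)^2\mathbf 1_\Omega\big]\le\eta\,\mathrm{CRB}(\vartheta). \tag{2.6}$$

Two choices of parameters are useful.

- The choice $\lambda_0=\gamma_1$, $\lambda_1=2L\gamma_0$ needs only $c_{\min}\ge2L^2\gamma_0$. Taking $q=4\log n$ requires no knowledge of $k$. Taking $q$ of order $\log(2k)$ removes $\log n$ from the errors.
- The choice $\lambda_0=\sigma/(L\sqrt n)$, $\lambda_1=L^2\sigma\max(q,\sqrt{\log n})/\sqrt n$ gives (2.6) when $c_{\min}\ge L\lambda_1$. This is the optimal order $\gamma_0$ if $q\le\sqrt{\log n}$. In general it exceeds that order by a factor $O(\sqrt{\log n})$.

We do not claim that $1.65$ is optimal for the Jackson program, and we do not compute $L$. Table 1 compares guarantees that a convex program returns the right number of atoms.

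| Result | Support condition | Noise condition |
|---|---|---|
| Duval–Peyré [6] | non-degeneracy is assumed | sufficiently small noise |
| Poon–Keriven–Peyré [7] | $\Delta\gtrsim k^{1/4}/n$ | normalized $\ell_2$ norm $O(1/k)$ |
| Ferreira Da Costa–Chi [8] | one close pair | sufficiently small noise |
| Li–Tang [1] | $\Delta\ge2.5009/n$ | $c_{\min}\ge10^7B^2\gamma_0$ |
| Theorem 2.1 | $\Delta\ge1.75/n$ | $c_{\min}\ge208\gamma_0$ |
| Theorem 2.2 | $\Delta\ge1.75/n$, $k=n^{o(1)}$ | $c_{\min}\ge1.02\gamma_0$ |
| Theorem 2.3 (reweighted) | $\Delta\ge(1+\varepsilon)/n$ | $c_{\min}\ge C_\varepsilon\gamma_0$ |

*Table 1: Conditions for exact recovery of the model order.*

## 3 Prior Art and Inspirations

Subspace methods are the classical route to high resolution. Moitra [9] identified $1/n$ as the threshold for stable recovery, and Liao and Fannjiang [10] analyzed single-snapshot MUSIC. Frequency errors of order $n^{-3/2}$, up to logarithms, are known for ESPRIT [11] and, at separation $4/(n+1)$, for Gradient-MUSIC [12]. Our weight $\omega$ is the MUSIC landscape function, whose geometry is studied in [12]. Lower bounds on the Fisher information under separation appear in [16, 17]. Lemma 4.4(b) is a bound of that kind, proved here for completeness.

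On the convex side, Candès and Fernandez-Granda [2] used the Jackson kernel to prove noiseless recovery at separation $2/n$. A different kernel gives $1.26/n$ [3]. Denoising and localization in Gaussian noise were studied in [4, 5]. These results do not control the number of atoms in a noisy solution. That question is treated in [1, 6, 7, 8]. To our knowledge, [1] is the strongest earlier guarantee for arbitrary $k$ in Gaussian noise.

Data-dependent penalties with oracle behavior go back to the adaptive Lasso [13]. Noise-subspace weights were used on a grid in [14], and Yang and Xie [15] introduced reweighted atomic norms to enhance resolution. The idea of reweighting is therefore not new. Our contribution is the guarantee in Theorem 2.3.

We take the primal-dual witness strategy from [18] and its continuous form from [1]. The division into near and far regions comes from [2]. The commutator argument in Appendix D follows ideas used for inverses of localized matrices [19].

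## 4 Proof by Primal-Dual Witness Construction

From now on we use the variable $\theta=nf\in\mathbb R/n\mathbb Z$ and write $\theta_j=nf_j$, $a(\theta)$, $\Lambda(\theta)$, and so on. Derivatives are taken in $\theta$, and $|\theta|$ is the wrap-around distance to $0$. Bernstein's inequality reads $\|p'\|_\infty\le2\pi\|p\|_\infty$ for trigonometric polynomials of degree at most $n$. Put
$$s_j=c_j/|c_j|,\qquad K(\theta)=\sum_tz_te^{2\pi it\theta/n},\qquad W(\theta)=a(\theta)^HZw,\qquad d(\theta)=\min_j|\theta-\theta_j|.$$

**Proposition 4.1.** *Consider either program. Let $\hat\mu=\sum_j\hat c_j\delta_{\hat\theta_j}$ have at most $n$ distinct atoms, with $\hat c_j\ne0$, and let $R(\theta)=a(\theta)^HZ(y-x_{\hat\mu})$. Suppose that*

- *$R(\hat\theta_j)=\Lambda(\hat\theta_j)\hat c_j/|\hat c_j|$ for all $j$ (Interpolation);*
- *$|R|<\Lambda$ at all other points (Boundedness).*

*Then $\hat\mu$ is the unique solution of (2.1).*

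*Proof.* By Interpolation, the objective at $\mu$ minus the objective at $\hat\mu$ equals
$$\tfrac12\|x_\mu-x_{\hat\mu}\|_Z^2+\int\Lambda\,d|\mu|-\operatorname{Re}\int\bar R\,d\mu .$$
This is nonnegative. It vanishes only if $\mu$ is supported on $\{\hat\theta_j\}$ and $Z(x_\mu-x_{\hat\mu})=0$. At least $n$ consecutive $z_t$ are positive, so Vandermonde independence then gives $\mu=\hat\mu$. ∎

**Lemma 4.1 (Noise).** *For $n\ge130$ and fixed $b\in\mathbb C^{2n+1}$,*
$$\sup_\theta\Big|\sum_tb_tw_te^{-2\pi it\theta/n}\Big|\le2.2\,\sigma\|b\|_2\sqrt{\log n}$$
*with probability at least $1-n^{-2}/3$.*

*Proof.* See Appendix B. ∎

### 4.1 Proof Outline

We measure the displacement of the $j$th frequency by $|c_j|(\hat\theta_j-\theta_j)$. In this coordinate, the contribution of an atom to $R$ has a bound that does not involve its amplitude. This is what removes the dynamic range.

Brouwer's theorem then gives a candidate that satisfies Interpolation and a tangency condition. We check Boundedness directly for this candidate, with no comparison to a noiseless certificate. Uniqueness follows from Proposition 4.1.

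For the Jackson program, the noise must be much smaller than $\lambda$ only near the true frequencies. Elsewhere it may be almost as large as $\lambda$, and this yields the sharp threshold. For the reweighted program, Boundedness comes from the curvature of $\Lambda$, so the kernel no longer limits the separation.

### 4.2 A Formal Proof for the Jackson Program

Define $(A_0,A_1,A_2,A_3)=(1,4,20,115)$ and
$$P_0(v)=v^4,\quad P_1(v)=2.84v^3,\quad P_2(v)=6.05v^2+3.3v^3,\quad P_3(v)=8.6v+21.1v^2+3.9v^3 .$$

**Lemma 4.2 (Jackson kernel).** *For even $n\ge130$ and $0\le m\le3$, the following hold.*

*(a) $z_t\le1.334/n$, $\ 0\le K(\theta)\le\min(1,|\theta|^{-4})$, $\ K''(0)\le-3.289$, $\ |K'|\le1.29$, $\ |K''|\le3.29$, and $|K^{(4)}|\le29.3$.*

*(b) If $0\le u\le0.5$ and $|\theta|\ge1.65-u$, then $|K^{(m)}(\theta)|\le P_m(0.22+0.71u)$.*

*(c) There is a nonincreasing function $\tau(x)\le x^{-4}$ such that $|K^{(m)}(\theta)|\le A_m\tau(|\theta|)$ for $|\theta|\ge2.8$, and $\sum_{i\ge0}\tau(2.8+1.65i)\le0.004$.*

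*(d) If $|\theta|,|\theta'|\ge0.5$ and $|\theta|+|\theta'|\ge1.65$, then $K(\theta)+K(\theta')\le0.795$.*

*Proof.* See Appendix A. ∎

**Lemma 4.3 (Deterministic recovery).** *Assume (2.2), and let $(\nu_0,\nu_1,\nu_2)=(0.013,0.024,0.07)$. Suppose that for some $D\ge3$,*

- *$|W^{(m)}(\theta)|\le\nu_m\lambda$ for $m=0,1,2$ wherever $d(\theta)\le D$;*
- *$|W(\theta)|<(1-2D^{-3})\lambda$ wherever $d(\theta)>D$.*

*Then the solution is unique, has exactly $k$ atoms, and satisfies (2.3).*

*Proof.* By scaling we may take $\lambda=1$. For $\alpha_j\in\mathbb C$ and $\beta_j\in\mathbb R$ in the box $|\alpha_j|\le1.04$, $|\beta_j|\le0.05$, set
$$\hat c_j=c_j-\alpha_j,\qquad\delta_j=\beta_j/|c_j|,\qquad\hat\theta_j=\theta_j+\delta_j .$$
Every such candidate satisfies (2.3). By (2.2), the segments $I_j$ joining $\theta_j$ to $\hat\theta_j$ are at mutual distance at least $1.65$. We have $R=W+\sum_jr_j$, where
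$$\begin{aligned}r_j(\theta)&=c_jK(\theta-\theta_j)-\hat c_jK(\theta-\hat\theta_j)\\&=\alpha_jK(\theta-\hat\theta_j)+s_j\beta_j\int_0^1K'(\theta-\hat\theta_j+x\delta_j)\,dx .\end{aligned}\tag{4.1}$$
The factor $|c_j|$ has disappeared from the last line.

**1) Bounding the interactions.** Let $\theta=\hat\theta_j\pm u$ with $0\le u\le0.5$. The $i$th other segment is at distance at least $1.65i-u$ on one side of $\theta$, and at least $1.65i$ on the other side. By Lemma 4.2(b) and (c),
$$\sum_{l\ne j}\sup_{\theta'\in I_l}|K^{(m)}(\theta-\theta')|\le F_m(u):=P_m(0.22+0.71u)+P_m(0.22)+0.008A_m .$$
Substitution gives
$$F_0(0)\le0.0128,\quad F_1(0)\le0.0926,\quad F_2(0)\le0.816,\quad F_3(0)\le6.84,$$
$$F_2(0.5)\le3.118,\qquad F_3(0.5)\le16.55 .$$
Hence $E_j=R-r_j$ satisfies
$$|E_j^{(m)}(\hat\theta_j\pm u)|\le\nu_m+1.04F_m(u)+0.05F_{m+1}(u),\qquad m=0,1,2. \tag{4.2}$$
In particular, $|E_j(\hat\theta_j)|\le0.031$ and $|E_j'(\hat\theta_j)|\le0.162$.

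**2) Showing the Interpolation property.** Put
$$p_j=c_jK(\delta_j)+E_j(\hat\theta_j),\qquad\hat s_j=p_j/|p_j|,\qquad\kappa_j=-\int_0^1K''(x\delta_j)\,dx .$$
Since $|c_j|(1-K(\delta_j))\le3.29\beta_j^2/(2|c_j|)\le0.004$, we have $|p_j-c_j|\le0.035$. It follows that
$$|p_j|>1,\qquad|\operatorname{Im}(\bar{\hat s}_js_j)|\le0.034,\qquad\operatorname{Re}(\bar{\hat s}_js_j)\ge0.999 .$$
Also $3.29\ge\kappa_j\ge3.289-29.3(0.05)^2/2>3.25$. Consider the continuous map
$$\alpha_j\mapsto c_j-p_j+\hat s_j,\qquad\beta_j\mapsto\frac{\operatorname{Re}(\bar{\hat s}_jE_j'(\hat\theta_j))}{\kappa_j\operatorname{Re}(\bar{\hat s}_js_j)} .$$
The new values have moduli at most $1.035$ and $0.162/(3.25\cdot0.999)<0.05$. So the map sends the box into itself, and Brouwer's theorem gives a fixed point.

At the fixed point, $\hat c_j=(|p_j|-1)\hat s_j\ne0$ and $R(\hat\theta_j)=p_j-\hat c_j=\hat s_j$. This is Interpolation. Moreover $R'(\hat\theta_j)=E_j'(\hat\theta_j)-s_j\beta_j\kappa_j$, so
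$$\bar{\hat s}_jR'(\hat\theta_j)=ib_j\ \text{ with }b_j\in\mathbb R,\ |b_j|\le0.17,\qquad|\alpha_j-\hat s_j|\le0.035. \tag{4.3}$$

**3) Showing Boundedness in the near region.** Let $0<s\le0.5$. We treat $\hat\theta_j+s$; the other side is symmetric. Put $H=R-\alpha_jK(\cdot-\hat\theta_j)$. By (4.1), (4.2) and $|K'''(x)|\le29.3|x|$,
$$|H''(\hat\theta_j+u)|\le\phi(u):=0.07+1.04F_2(u)+0.05F_3(u)+0.05\cdot29.3\,(u+0.025).$$
The function $\phi$ is convex and increasing, with $\phi(0)\le1.3$ and $\phi(0.5)\le4.91$. Therefore
$$\int_0^s(s-u)\phi(u)\,du\le s^2\,\frac{2\phi(0)+\phi(0.5)}6\le1.252s^2 .$$
Taylor's formula for $H$ and (4.3) give
$$|R(\hat\theta_j+s)|\le|K(s)+ib_js|+0.035(1-K(s))+1.252s^2 .$$
By Lemma 4.2(a), $K(s)\ge0.588$ and $1-K(s)\ge3.289s^2/2-29.3s^4/24\ge1.339s^2$. The first bound gives $|K(s)+ib_js|\le K(s)+0.025s^2$. Hence
$$|R(\hat\theta_j+s)|\le1-0.965(1-K(s))+1.277s^2\le1-0.015s^2<1 .$$

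**4) Showing Boundedness elsewhere.** Let $\theta$ be at distance at least $0.5$ from every $\hat\theta_l$. Consider its two neighbors among the $\hat\theta_l$, or the only one if $k=1$. By (4.1) and Lemma 4.2(a) and (d), they contribute at most $1.04\cdot0.795+0.1\cdot1.29$ to $|R-W|$. The remaining atoms contribute at most $1.04F_0(0)+0.05F_1(0)\le0.018$, as in Step 1. Thus $|R-W|\le0.974$, and $|R|<1$ if $d(\theta)\le D$.

If $d(\theta)>D$, Lemma 4.2(c) gives
$$|R-W|\le2\cdot1.24\sum_{i\ge0}(D-0.05+1.65i)^{-4}\le2D^{-3},$$
and again $|R|<1$. Proposition 4.1 completes the proof. ∎

#### 4.2.1 Proof of Theorem 2.1

The coefficient vector of $W^{(m)}$ has squared norm
$$\sum_tz_t^2(2\pi t/n)^{2m}\le1.334\,|K^{(2m)}(0)|/n .$$
By Lemma 4.1, with probability at least $1-n^{-2}$,
$$\|W\|_\infty\le2.55\gamma_0,\qquad\|W'\|_\infty\le4.61\gamma_0,\qquad\|W''\|_\infty\le13.8\gamma_0 .$$
For $\lambda\ge200\gamma_0$ these are at most $\nu_0\lambda$, $\nu_1\lambda$ and $\nu_2\lambda$. Apply Lemma 4.3 with $D=n$. ∎

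#### 4.2.2 Proof of Theorem 2.2

The covariance of $W$ is
$$\mathbb E\,W(\theta)\overline{W(\theta')}=\frac{\sigma^2}n\int_{-n/2}^{n/2}K(u)K(\theta-\theta'-u)\,du .$$
By Lemma 4.2(a), this is $O(\sigma^2n^{-1}|\theta-\theta'|^{-4})$. Dominated convergence and $\int_{\mathbb R}(\sin x/x)^8dx=151\pi/315$ give
$$\mathbb E|W(\theta)|^2=(1+o(1))\,\lambda_c^2/\log n. \tag{4.4}$$

**Parts 1 and 3.** Take a uniform grid of $\lceil n\log n\rceil$ points. A union bound, (4.4) and Bernstein's inequality give $\|W\|_\infty\le(1+\varepsilon/2)\lambda_c$ with probability tending to one. Fix $D\ge3$ with $1+\varepsilon/2<(1-2D^{-3})(1+\varepsilon)$.

Only $O(k\log n)=n^{o(1)}$ grid points have $d(\theta)\le D+1$. At these points $W$, $W'$ and $W''$ are $o(\gamma_0)$ with probability tending to one. Between neighboring grid points they vary by $O(\gamma_0/\log n)$. So Lemma 4.3 applies, which proves Part 1.

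In Part 3 we have $|a(\theta)^HZy|\le|c_1|K(\theta-\theta_1)+|W(\theta)|$. This is at most $(1-\varepsilon+o(1))\lambda$ if $d(\theta)\le D$, and less than $(D^{-4}+1-2D^{-3})\lambda$ otherwise. Proposition 4.1 applies with $\hat\mu=0$.

**Part 2.** Split the circle into $N=\lceil n^\varepsilon\rceil$ equal disjoint arcs. Call an arc *good* if it contains a point of $2\mathbb Z$ where $\operatorname{Re}W>\lambda$ and another where $\operatorname{Re}W<-\lambda$.

Each arc contains $n^{1-\varepsilon-o(1)}$ points of $2\mathbb Z$ at mutual distance at least $\log n$. The values of $\operatorname{Re}W$ at these points have correlations $o(1)$. By (4.4) and the Sudakov–Fernique inequality, their maximum has mean at least $(\sqrt{1-\varepsilon}-o(1))\lambda_c$. By Gaussian concentration, its variance is $o(\lambda_c^2)$. The same holds for $-W$. Since $\sqrt{1-\varepsilon}>1-\varepsilon$, each arc is good with probability $1-o(1)$, uniformly. By Markov's inequality, at least $N/2$ arcs are good with probability tending to one.

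Let $\hat\mu$ be a solution with $\hat k<\infty$ atoms. Optimality against adding a small atom gives $|R|\le\lambda$. Write
$$R=W+V,\qquad V(\theta)=\sum_{l=1}^md_lK(\theta-\xi_l),\qquad m\le k+\hat k .$$
For $\theta\in2\mathbb Z\setminus\{\xi_l\}$, the numerator of $K(\theta-\xi_l)$ equals $\sin^4(\pi\xi_l/2)$, which does not depend on $\theta$. At such points $\operatorname{Re}V$ therefore has the sign of
$$p(\theta)=\sum_l\operatorname{Re}(d_l)\sin^4\frac{\pi\xi_l}2\prod_{l'\ne l}\sin^4\frac{\pi(\theta-\xi_{l'})}n .$$
This is a real trigonometric polynomial of degree at most $2(m-1)$. If it is nonzero, it has fewer than $4m$ zeros.

On a good arc, $|R|\le\lambda$ forces $\operatorname{Re}V$ to take both signs on $2\mathbb Z$. So the arc contains some $\xi_l$ or a sign change of $p$. Hence $N/2\le5m$, and $\hat k\ge n^\varepsilon/10-k$. ∎

### 4.3 A Formal Proof for the Reweighted Program

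Assume the hypotheses of Theorem 2.3. Constants $C$ may depend on $\varepsilon$ and $\rho$, but not on $n,k,q,\sigma,L$ or the signal. The constant $L$ is chosen last and is as large as needed. Write $\langle\theta\rangle=1+|\theta|$.

Parametrize candidates by $v_j=(\alpha_j,\beta_j)\in\mathbb C\times\mathbb R\cong\mathbb R^3$, now with
$$\hat c_j=c_j+\alpha_j,\qquad\hat\theta_j=\theta_j+\beta_j/|c_j| .$$
Let $J$ be the matrix with columns $a(\theta_j)$, $ia(\theta_j)$, $s_ja'(\theta_j)$ for $j=1,\dots,k$. Define
$$G=\operatorname{Re}(J^HZJ),\qquad b=\operatorname{Re}(J^HZw),\qquad g=G^{-1}b,$$
$$F=\operatorname{Re}(J^HJ)/n,\qquad g^*=F^{-1}\operatorname{Re}(J^Hw)/n .$$
The Fisher information for $v$ is $2nF/\sigma^2$. Its inverse is the covariance of the Gaussian vector $g^*$.

**Lemma 4.4 (Geometry).** *The following hold with $C$ depending only on $\varepsilon$.*

*(a) For $m\in\{\lfloor(1-\varepsilon/4)n\rfloor,n\}$, let $U=[u_m(\theta_1),\dots,u_m(\theta_k)]$ and $\Gamma=U^HU$, and let $P$ be the orthogonal projector onto the range of $U$. Then $C^{-1}I\preceq\Gamma\preceq CI$ and $\|(I-P)u_m(\theta)\|_2\ge C^{-1}\min(1,d(\theta))$.*

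*(b) $C^{-1}I\preceq G\preceq F\preceq CI$.*

**Lemma 4.5 (The linearized estimator).**

*(a) $|K^{(m)}(\theta)|\le C\langle\theta\rangle^{-3}$ for $m\le3$. The $3\times3$ blocks of $G^{-1}$ satisfy $\max_j\sum_l\|(G^{-1})_{jl}\|\le C_0$, where $C_0=C_0(\varepsilon,\rho)$.*

*(b) If $\rho$ is small enough in terms of $\varepsilon$ and $\eta$, each coordinate of $g-g^*$ has variance at most $\eta/4$ times that of the same coordinate of $g^*$.*

**Lemma 4.6 (The weight).** *There are constants $r_0\in(0,1/2)$ and $\kappa_0>0$, depending only on $\varepsilon$, and an event $\Omega_0$ of probability at least $1-n^{-2}$ on which*
$$\|W\|_\infty\le4\gamma_0,\qquad\omega''\ge\kappa_0\ \text{ where }d(\theta)\le r_0,\qquad\omega\ge\kappa_0\ \text{ elsewhere}.$$
*Moreover, the variables $\zeta_j=|c_j|\sqrt{\omega(\theta_j)}+|W(\theta_j)|+|W'(\theta_j)|$ satisfy $\|\mathbf 1_{\Omega_0}\zeta_j\|_{L^r}\le C\sigma\sqrt{r/n}$ for all $r\ge2$.*

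*Proofs.* See Appendices C, D and E. ∎

#### 4.3.1 Proof of Theorem 2.3

Fix $\rho$ as in Lemma 4.5(b). By Lemma 4.6 with $r=q$ and Markov's inequality, there is $C_1$ such that
$$\Omega=\Omega_0\cap\{\max_j\zeta_j\le C_1\gamma_1\}$$
has probability at least $1-n^{-2}-ke^{-q}$. We work on $\Omega$ and in the box $\max_j|v_j|\le C_0(C_1+2)\gamma_1$. Since $\gamma_1\le2\gamma_0\le2c_{\min}/L^2$, in this box $|v_j|/|c_j|\le C/L^2$. In particular $\hat c_j\ne0$ and $|\hat\theta_j-\theta_j|<r_0$. Put $\hat s_j=\hat c_j/|\hat c_j|$.

As in (4.1), the $l$th atom contributes at most $C|v_l|\langle\theta-\theta_l\rangle^{-3}$ to $R-W$. Hence $\|R-W\|_\infty\le C\gamma_1$. With Bernstein's inequality and $|W'(\theta_j)|\le C_1\gamma_1$, this gives
$$\|R^{(m)}\|_\infty\le C\gamma_0\quad(m\le2),\qquad|R'(\hat\theta_j)|\le C\gamma_1. \tag{4.5}$$

**1) Showing the Interpolation property.** Define
$$\Psi_j(v)=\Big(R(\hat\theta_j)-\Lambda(\hat\theta_j)\hat s_j,\ \operatorname{Re}\big(\bar{\hat s}_jR'(\hat\theta_j)\big)-\Lambda'(\hat\theta_j)\Big),$$
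and write $\Psi(v)=b-Gv+e(v)$. We claim that
$$|e_j(v)|\le\lambda_0+\frac CL\Big(\zeta_j+\sum_l\langle\theta_j-\theta_l\rangle^{-3}|v_l|\Big). \tag{4.6}$$
There are three contributions.

- The $j$th block of $\operatorname{Re}(J^HZ(y-x_{\hat\mu}))$ is $(R(\theta_j),\operatorname{Re}(\bar s_jR'(\theta_j)))$. By Taylor's formula and Lemma 4.5(a), it differs from $(b-Gv)_j$ by at most $C\sum_l\langle\theta_j-\theta_l\rangle^{-3}|v_l|^2/|c_l|$.
- Replacing $(\theta_j,s_j)$ by $(\hat\theta_j,\hat s_j)$ in this block costs at most $C\gamma_0|v_j|/|c_j|$, by (4.5).
- Since $\|u_n'\|_2\le2\pi$, we have $\sqrt{\omega(\hat\theta_j)}\le(\zeta_j+2\pi|v_j|)/|c_j|$ and $|\omega'|\le4\pi\sqrt\omega$. Also $\omega\le\sqrt\omega$. Hence $\Lambda(\hat\theta_j)+|\Lambda'(\hat\theta_j)|\le\lambda_0+C\lambda_1(\zeta_j+|v_j|)/|c_j|$.

Together with (2.4), these prove (4.6). For large $L$ we obtain $|e_j|\le2\gamma_1$. Also $|b_j|\le\zeta_j\le C_1\gamma_1$. So the continuous map $v\mapsto G^{-1}(b+e(v))$ sends the box into itself. Its Brouwer fixed point satisfies $\Psi(v)=0$, which includes Interpolation, and it satisfies (2.5).

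**2) Showing the Boundedness property.** Where $d(\theta)>r_0$, we have $\Lambda\ge\kappa_0L\gamma_0>|R|$ by (4.5).

Now let $\theta=\hat\theta_j+s$ lie within $r_0$ of $\theta_j$, and write $\bar{\hat s}_jR=X+iY$ with $X,Y$ real. At $s=0$,
$$X=\Lambda\ge\lambda_0,\qquad X'=\Lambda',\qquad Y=0,\qquad|X'|,|Y'|\le C\gamma_1 .$$
Throughout the interval, $(\Lambda\pm X)''\ge\kappa_0\lambda_1-C\gamma_0\ge\kappa_0\lambda_1/2$. Hence
$$\Lambda-X\ge\frac{\kappa_0\lambda_1s^2}4,\qquad\Lambda+X\ge2\lambda_0-C\gamma_1|s|+\frac{\kappa_0\lambda_1s^2}4\ge\lambda_0+\frac{\kappa_0\lambda_1s^2}8 .$$
The last step uses $\lambda_0\lambda_1\ge L\gamma_1^2$. Since $|Y|\le C(\gamma_1|s|+\gamma_0s^2)$,
$$\Lambda^2-|R|^2\ge\Big(\frac{\kappa_0\lambda_0\lambda_1}4-C\gamma_1^2\Big)s^2+\Big(\frac{\kappa_0^2\lambda_1^2}{32}-C\gamma_0^2\Big)s^4 .$$
By (2.4), this is positive for $s\ne0$. Proposition 4.1 shows that the candidate is the unique solution. In particular $v$ is the only zero of $\Psi$ in the box, so it is a measurable function of $w$.

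**3) Showing efficiency.** Let $\mathcal E=\max_j\|\mathbf 1_\Omega(v_j-g_j)\|_{L^2}$, which is finite. We have $v-g=G^{-1}e(v)$ and $\|g_j\|_{L^2}\le C\sigma/\sqrt n$. Take $L^2$ norms in (4.6) and use Lemma 4.6 with $r=2$. This gives
$$\mathcal E\le C\lambda_0+\frac CL\Big(\frac\sigma{\sqrt n}+\mathcal E\Big).$$
If $\lambda_0\le\sigma/(L\sqrt n)$, it follows that $\mathcal E\le C\sigma/(L\sqrt n)$. By Lemma 4.4(b), every coordinate of $g^*$ has variance at least $\sigma^2/(Cn)$. For large $L$, $\mathcal E^2$ is at most $\eta/4$ times this variance. Lemma 4.5(b) and the triangle inequality now give (2.6), with $g_\vartheta$ the corresponding coordinate of $g^*$, divided by $n|c_j|$ when $\vartheta=f_j$. ∎

## 5 Conclusions

The atomic norm estimator of Li and Tang recovers the model order with no restriction on the dynamic range, at a smaller separation and a much lower SNR than was known. For $k=n^{o(1)}$, its regularization threshold is determined exactly, and its amplitude threshold within four percent. Reweighting the atoms brings a convex program to the optimal separation and to the Cramér–Rao bound. We have not determined the exact separation threshold of the Jackson program, nor its phase diagram when $k$ is a power of $n$.

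## Appendix A Jackson Kernel

We prove Lemma 4.2. Write $K=S^4$, where
$$S(\theta)=\sin(\pi\theta/2)\,\chi(\theta),\qquad\chi(\theta)=\frac1{M\sin(\pi\theta/n)} .$$
On $(0,n/2]$ the function $\chi$ decreases and $\chi\le1/\theta$. Since $n\ge130$,
$$\chi(\theta)\le1.001\,\frac2{\pi\theta}\quad(\theta\le3),\qquad\chi(\theta)^4\le0.171\,\theta^{-4}\quad(\theta\le10). \tag{A.1}$$
We also have $S(\theta)=\mathbb E\cos\xi\theta$, where $\xi$ is uniform on the midpoints of $M$ equal subintervals of $[-\pi/2,\pi/2]$. Here $\mathbb E\xi^2=\frac{\pi^2}{12}(1-M^{-2})$, and convexity gives $\mathbb E|\xi|^m\le(\pi/2)^m/(m+1)$.

**(a)** We have $K(\theta)=\mathbb E\cos X\theta$, where $X$ is a sum of four independent copies of $\xi$. Its moments satisfy
$$3.289\le\mathbb EX^2\le3.29,\qquad\mathbb EX^4=4\mathbb E\xi^4+36(\mathbb E\xi^2)^2\le0.3\pi^4<29.3 .$$
By Cauchy–Schwarz, $K'(\theta)^2\le\mathbb EX^2\,(1-K(2\theta))/2<1.29^2$. The sequence $z$ is the autocorrelation of $(1-|t|/M)_+/M$. So $z_t\le z_0=(2M^2+1)/(3M^3)\le1.334/n$.

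**(b)** For $x\ge1.65\pi/2$ we have $|\sin x/x|\le0.2173$. Also $\chi(2.9)<0.22$. With (A.1), this gives $|S|\le0.22$ on $[1.65,n/2]$. Moreover $S\ge0$ on $[0,2]$. For $0\le\theta\le n/4$, Cauchy–Schwarz therefore gives
$$S'(\theta)^2\le\mathbb E\xi^2\,\frac{1-S(2\theta)}2\le0.61\,\frac{\pi^2}{12}<0.71^2 .$$
On $[n/4,n/2]$ we have $|S'|\le\frac\pi2\chi(1+\chi)<0.71$. Hence $|S(\theta)|\le0.22+0.71u$ for $|\theta|\ge1.65-u$. The moment bounds give $|S''|\le0.823$ and $|S'''|\le0.97$. It remains to substitute into
$$K'=4S^3S',\qquad K''=12S^2S'^2+4S^3S'',\qquad K'''=24SS'^3+36S^2S'S''+4S^3S'''.$$

**(c)** Take $\tau=\chi^4$ on $(0,n/2]$ and $\tau=0$ beyond. The first three derivatives of $\sin^4x$ are bounded by $1.5$, $4$ and $12$. Those of $\csc^4x$ are bounded by $4\csc^5x$, $20\csc^6x$ and $120\csc^7x$. By Leibniz's rule, $|K^{(m)}|/\chi^4$ for $m=1,2,3$ is at most
$$\tfrac\pi2(1.5+4\chi),\qquad(\tfrac\pi2)^2(4+12\chi+20\chi^2),\qquad(\tfrac\pi2)^3(12+48\chi+90\chi^2+120\chi^3).$$
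For $\theta\ge2.8$ we have $\chi\le0.23$, and these are below $4$, $20$ and $115$. Splitting at $10$ and comparing with integrals,
$$\sum_{i\ge0}\tau(2.8+1.65i)\le0.171\Big(2.8^{-4}+4.45^{-4}+\frac{4.45^{-3}}{4.95}\Big)+10^{-4}+\frac{10^{-3}}{4.95}<0.004 .$$

**(d)** The function $K$ decreases on $[0,2]$ and is at most $0.22^4$ on $[2,n/2]$. By (A.1),
$$K(0.5)\le0.66,\quad K(0.6)\le0.546,\quad K(0.75)\le0.38,\quad K(0.9)\le0.24,\quad K(1.05)\le0.135 .$$
The smaller of $|\theta|,|\theta'|$ lies in $[0.5,0.6]$, in $[0.6,0.75]$, or above $0.75$. The sum is then at most $0.66+0.135$, $0.546+0.24$, or $2\cdot0.38$, respectively. ∎

## Appendix B Bounding the Gaussian Noise

We prove Lemma 4.1. Call the polynomial $p$. At a fixed point, $|p|$ exceeds $2\sigma\|b\|_2\sqrt{\log n}$ with probability at most $n^{-4}$. On a uniform grid of $40n$ points, the total probability is at most $40n^{-3}\le n^{-2}/3$. By Bernstein's inequality, the grid maximum is at least $(1-\pi/40)\|p\|_\infty$. Finally, $2/(1-\pi/40)<2.2$. ∎

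## Appendix C Proof of Lemma 4.4

We use the Montgomery–Vaughan inequality [20]. If the points $f_j\in\mathbb T$ are $\delta$-separated and $t$ runs over $N$ consecutive integers, then
$$(N-\delta^{-1})\|\alpha\|_2^2\le\sum_t\Big|\sum_j\alpha_je^{2\pi if_jt}\Big|^2\le(N+\delta^{-1})\|\alpha\|_2^2. \tag{C.1}$$
We apply it with $\delta^{-1}=n/(1+\varepsilon)\le(1-\varepsilon/2)n$.

**(a)** The bounds on $\Gamma$ follow from (C.1). Fix $\theta$ with $d(\theta)>0$, and let $h=\lfloor\varepsilon n/16\rfloor$. Delete the at most two $\theta_l$ with $|\theta-\theta_l|<1+\varepsilon$, and add $\theta$. The resulting set is $(1+\varepsilon)$-separated.

By (C.1), there is a polynomial in $e^{2\pi ix/n}$ of degree at most $m-2h$ that equals $1$ at $x=\theta$ and vanishes at the retained points. Its coefficient vector can be chosen with squared norm at most $8/(\varepsilon n)$. Multiply it by $1-e^{2\pi ih(x-\theta_l)/n}$ for each deleted $\theta_l$. The product has degree at most $m$, vanishes at every $\theta_j$, and has coefficient norm at most $C/\sqrt n$.

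At $x=\theta$, each new factor has modulus at least $\varepsilon|\theta-\theta_l|/8$. If two points were deleted, one of them is at distance at least $1/2$. So the product has modulus at least $C^{-1}\min(1,d(\theta))$ at $\theta$. Its conjugated coefficient vector is orthogonal to the range of $U$. Pairing this vector with $u_m(\theta)$ proves (a).

Letting $\theta\to\theta_j$ also gives $\|(I-P)u_m'(\theta_j)\|_2\ge C^{-1}$.

**(b)** Take $m=\lfloor(1-\varepsilon/4)n\rfloor$, so that $z_t=1/n$ for $|t|\le m$. Let $x=Jv$. Differentiating $T_m(a)=u_mu_m^H$ shows that the $j$th column of $(I-P)T_m(x)U\Gamma^{-1}$ is $s_j\beta_j(I-P)u_m'(\theta_j)$. Hence
$$\|\beta\|_2^2\le C\|T_m(x)\|_{\mathrm F}^2\le\frac Cn\sum_{|t|\le m}|x_t|^2\le C\,v^TGv .$$
Next write $\sum_j\alpha_ja(\theta_j)=x-\sum_js_j\beta_ja'(\theta_j)$ and restrict to $|t|\le m$. The two sides of (C.1) give $\|\alpha\|_2^2\le C(v^TGv+\|\beta\|_2^2)$. Thus $G\succeq C^{-1}I$. Finally, $G\preceq F$ because $z_t\le1/n$, and $F\preceq CI$ by (C.1). ∎

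## Appendix D Proof of Lemma 4.5

**(a)** For $m\le3$, the function $x^m\psi((1-|x|)/\rho)$ and its first derivative have bounded $L^1$ norms. Its third derivative has $L^1$ norm $O(\rho^{-2})$. For $\rho n\ge1$, integration by parts and Poisson summation give
$$|K^{(m)}(\theta)|\le C\min\big(1,\ |\theta|^{-1},\ \rho^{-2}|\theta|^{-3}\big), \tag{D.1}$$
with $C$ independent of $\rho$. The block $G_{jl}$ obeys the same bound with $\theta=\theta_j-\theta_l$.

Fix a coordinate vector $e$ in block $j$. Let $X$ be block diagonal with blocks $|\theta_l-\theta_j|I_3$. The $(l,l')$ block of $GX-XG$ has norm at most $C\langle\theta_l-\theta_{l'}\rangle^{-2}$, so Schur's test gives $\|GX-XG\|\le C$. Since $Xe=0$,
$$XG^{-1}e=G^{-1}(GX-XG)G^{-1}e .$$
By Lemma 4.4(b), $\|(I+X)G^{-1}e\|_2\le C$. Cauchy–Schwarz and $\sum_l\langle\theta_l-\theta_j\rangle^{-2}\le C$ give $\|G^{-1}e\|_1\le C$. The claim follows because $G$ is symmetric.

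**(b)** In this part, constants depend only on $\varepsilon$. Let $e$ be a coordinate vector, and put $h=G^{-1}e$, $h^*=F^{-1}e$ and $\Phi=nZ$. Then
$$\operatorname{Var}\big(e^T(g-g^*)\big)=\frac{\sigma^2}{2n^2}\|\Phi Jh-Jh^*\|_2^2 .$$
We have $\operatorname{Re}J^H(\Phi Jh-Jh^*)=0$. So $Jh^*$ is the point of $J\mathbb R^{3k}$ nearest to $\Phi Jh$, and
$$\|\Phi Jh-Jh^*\|_2\le\|(I-\Phi)Jh\|_2 .$$

The matrix $I-\Phi$ has at most $4\rho n$ nonzero entries, and the entries of $J$ are bounded by $2\pi$. With Lemma 4.4(b), this gives, for every real $x$,
$$n^{-1/2}\|(I-\Phi)Jx\|_2\le C\min\big(\|x\|_2,\ \sqrt\rho\,\|x\|_1\big).$$
Let $C_*>1$ be the constant of Lemma 4.4(b), and expand $h=C_*^{-1}\sum_{i\ge0}(I-G/C_*)^ie$. By (D.1), the absolute column sums of $G$ are at most $C\log(1/\rho)$. So the sum of the first $N$ terms has $\ell_1$ norm at most $(C\log(1/\rho))^N$. The rest has $\ell_2$ norm at most $C(1-C_*^{-2})^N$. Therefore
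$$n^{-1/2}\|(I-\Phi)Jh\|_2\le C\sqrt\rho\,(C\log(1/\rho))^N+C(1-C_*^{-2})^N .$$
Choosing $N$ and then $\rho$ makes this arbitrarily small. Since $\operatorname{Var}(e^Tg^*)\ge\sigma^2/(2nC_*)$, the claim follows. ∎

## Appendix E Proof of Lemma 4.6

Use Lemma 4.4(a) with $m=n$. Write
$$T=T_n(y)=UD_cU^H+E,\qquad D_c=\operatorname{diag}(c_j),\qquad E=T_n(w).$$
The norm of a Toeplitz matrix is at most the supremum of its symbol. By Lemma 4.1, the event $\Omega_0$ on which $\|E\|\le3.2\gamma_0$ and $\|W\|_\infty\le3.2\gamma_0$ has probability at least $1-n^{-2}$.

The $k$th singular value of $UD_cU^H$ is at least $c_{\min}/C>8\gamma_0$. So on $\Omega_0$, exactly $k$ singular values of $T$ exceed $4\gamma_0$. Let $\Pi'$ be the analogue of $\Pi$ for right singular vectors. Then $\Pi T=\Pi T\Pi'$ and $\|\Pi T\|\le4\gamma_0$. For every $x\in\mathbb C^k$,
$$\Pi UD_cx=\Pi T\,\Pi'U\Gamma^{-1}x-\Pi EU\Gamma^{-1}x. \tag{E.1}$$

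**Shape of $\omega$.** By (E.1), $\|\Pi UD_c\|\le C\gamma_0$, and hence $\|\Pi P\|\le C\gamma_0/c_{\min}\le C/L^2$. The projectors $P$ and $I-\Pi$ have equal rank, so $\|\Pi-(I-P)\|=\|\Pi P\|$. Let $\omega_0=\|(I-P)u_n\|_2^2$. Then $\omega-\omega_0$ is bounded by $C/L^2$, and by Bernstein's inequality so is its second derivative.

By Lemma 4.4(a), $\omega_0\ge C^{-1}\min(1,d(\theta)^2)$. Since $\omega_0(\theta_j)=0$, we get $\omega_0''(\theta_j)\ge C^{-1}$. Also $|\omega_0'''|\le(2\pi)^3$. These bounds give $r_0$ and $\kappa_0$ for large $L$.

**Moments.** Let $\mathcal M$ be the supremum, over deterministic unit vectors $x$, of the $L^r$ norms of
$$\mathbf 1_{\Omega_0}\|\Pi UD_cx\|_2\qquad\text{and}\qquad\mathbf 1_{\Omega_0}\|\Pi'UD_c^Hx\|_2 .$$
It is finite. In (E.1), write $\Gamma^{-1}x=D_c^Hx'$, where $x'$ is deterministic and $\|x'\|_2\le C/c_{\min}$. On $\Omega_0$, the first term on the right then has $L^r$ norm at most $C\gamma_0\mathcal M/c_{\min}$.

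The Gaussian vector $EU\Gamma^{-1}x$ has expected squared norm $\sigma^2\|U\Gamma^{-1}x\|_2^2/(n+1)$. So its $L^r$ norm is at most $C\sigma\sqrt{r/n}$. The same argument applies to $T^H$. Thus
$$\mathcal M\le CL^{-2}\mathcal M+C\sigma\sqrt{r/n},$$
and $\mathcal M\le C\sigma\sqrt{r/n}$ for large $L$. Taking $x$ to be the $j$th coordinate vector bounds $|c_j|\sqrt{\omega(\theta_j)}$. The other two terms of $\zeta_j$ are moduli of Gaussians with variance at most $C\sigma^2/n$. ∎

## Appendix F Limits for Arbitrary Estimators

**Separation.** Give the $n+1$ frequencies $f_0+j/(n+1)$ a common coefficient $c$. The noiseless samples equal $(n+1)c$ at $t=0$ and vanish for $0<|t|\le n$, whatever $f_0$ is. So the frequencies are not identifiable.

**Amplitude.** Let $N=2n+1$. Test pure noise against one sinusoid of amplitude $c=(1-\varepsilon)\gamma_0/\sqrt2$ at a uniformly random frequency $j/N$. These atoms are orthogonal. Under pure noise, the likelihood ratio $\bar\ell$ is therefore an average of $N$ independent variables with mean one and $p$th moment $e^{p(p-1)s}$, where
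$$s=Nc^2/\sigma^2=((1-\varepsilon)^2+o(1))\log N .$$
Choose $p\in(1,2]$ with $p(1-\varepsilon)^2<1$. The von Bahr–Esseen inequality gives $\mathbb E|\bar\ell-1|^p\le CN^{1-p}e^{p(p-1)s}\to0$. Hence the total variation distance between the two hypotheses tends to zero.
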